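# Layered Graph Models for Diameter Constrained Connected Facility Location and the Ruzsa–Szemerédi Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *Diameter Constrained Connected Facility Location* problem, customers are assigned to open facilities, and these must lie on a tree of hop diameter at most $D$. Ljubić and Gollowitzer model the problem on a layered graph with an artificial root. We study the worst-case integrality gaps of the resulting cut models on $n$ nodes, for fixed even $D\ge4$.

If all opening costs are 1 and all edge costs are at most 1, facility-based cuts have gap $\Theta(n)$. For customer-based cuts, we prove that the gap lies between $\Omega(n\rho(n))$ and $O(n\rho(n)\log(1/\rho(n)))$, where $\rho(n)$ is the extremal density in the Ruzsa–Szemerédi problem. This gap is therefore both $n^{1-o(1)}$ and $o(n)$. Convexifying all subinstances with $q$ customers reduces the lower bound only by a factor $O(q)$. For fixed even $D\ge6$, the same two estimates hold for the layered graph model of the diameter constrained minimum spanning tree problem, with 0/1 costs and the LP bound rounded up.

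*Keywords:* Connected Facility Location; Diameter constrained trees; Layered graphs; Integrality gap; Induced matchings

## 1. Introduction

A content distribution network places replica servers near its clients and joins them by a tree along which updates travel. If an origin server is given, one limits the number of hops from it to each replica. Otherwise one limits the diameter of the tree, and the center becomes part of the decision.

Ljubić and Gollowitzer (2013) solve large instances of the rooted problem with cut models on layered graphs. In their Section 6 they turn to the diameter constraint, using the artificial root of Gouveia et al. (2011), and report a sharp drop in performance. They attribute it to graph size and symmetry. We ask how much the LP bounds of this approach can guarantee, and how much stronger cuts can add.

**Problem Definition** Throughout, $D=2H$ is even. Constants in asymptotic statements may depend on $D$.

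**Definition 1** (DiaC ConFL)**.** We are given an undirected graph on $n$ nodes, partitioned into *core nodes* $S$ and *customers* $R\neq\emptyset$, and a set of *facilities* $F\subseteq S$. Each edge is either a *core edge* within $S$ or an *assignment edge* between $F$ and $R$. Edges have costs $c_e\ge0$, and facilities have opening costs $f_i\ge0$. A solution consists of

- a tree of core edges with diameter at most $D$,
- a set of open facilities on this tree, and
- an assignment edge from each customer to an open facility.

The minimum total cost of a solution is denoted by $OPT$.

A *unit instance* has $f_i=1$ for all $i$ and $c_e\le1$ for all $e$. With free edges, it asks for the smallest number of servers. The *diameter constrained minimum spanning tree problem* (DMST) is the case in which every core node is a free facility with a private customer, assigned at no cost. Graphs need not be complete.

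**Our Contribution** Let $\rho(n)$ be the largest edge density of an $n\times n$ bipartite graph that is an edge-disjoint union of $n$ induced matchings. We prove the following for fixed even $D\ge4$.

- There are unit instances with $OPT=\Omega(n\rho(n))$ on which the customer-based models have LP value at most 4. The value stays at most $q+3$ after adding all inequalities valid for subinstances with at most $q$ customers (Theorem 1).
- On unit instances, these models always have gap $O(n\rho(n)\log(1/\rho(n)))$ (Theorem 2). The facility-based model has worst-case gap $\Theta(n)$ (Lemma 5).
- For $D\ge6$, the two estimates extend to the DMST with 0/1 costs and the LP bound rounded up (Theorem 3).
- With arbitrary costs, the gap is $\Theta(n)$ for an elementary reason (Lemma 8). The two estimates return once the largest cost in an optimal solution is guessed (Corollary 2).

Section 2 discusses related work, and Section 3 states the models. Section 4 compares their worst cases. Section 5 treats spanning trees and arbitrary costs. The longer proofs are in the Appendix.

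## 2. Literature Review

**Layered graph models** Gouveia et al. (2011) formulate hop and diameter constrained spanning trees as Steiner arborescences on layered graphs. Gouveia et al. (2020) name a layered graph formulation as the source of the best known DMST bounds. Gollowitzer and Ljubić (2011) compare facility-based and customer-based cuts for Connected Facility Location, and Ljubić and Gollowitzer (2013) do so under hop constraints. Their worst-case ratios compare one LP bound with another. We know of no earlier analysis of the integrality gap of the models with an artificial root.

**The rooted cut relaxation** For Steiner arborescences with $k$ terminals, Zosin and Khuller (2002) obtain a gap of $\Omega(\sqrt k)$ on graphs of superpolynomial size. Li and Laekhanukit (2022) obtain $\Omega(n^{0.0418})$. Our examples borrow their mechanism: many first-level choices share one paid element, and each needs it for a different terminal. The equation that selects a single center allows a much larger gap than these.

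Path variables give an $O(\ell\log k)$ gap on rooted graphs with $\ell$ layers; see Pashkovich et al. (2026). Such extended models are outside the scope of our lower bounds.

**The Ruzsa–Szemerédi problem** A matching is *induced* if no other edge of the graph joins two of its nodes. Let $\mathrm{rs}(n)$ be the largest total size of $n$ edge-disjoint induced matchings, possibly empty, in a bipartite graph with $n$ nodes on each side. Then $\rho(n)=\mathrm{rs}(n)/n^2$. Estimating $\mathrm{rs}(n)$ is a standard form of the $(6,3)$-problem. Ruzsa and Szemerédi (1978) prove

$$e^{-O(\sqrt{\log n})}\le\rho(n)=o(1). \tag{RS}$$

For the lower bound, a set $Z\subseteq\{1,\dots,m\}$ without three-term progressions yields the induced matchings $\{(a+s,a+2s):s\in Z\}$, $a=1,\dots,m$. Hence $\mathrm{rs}(3m)\ge m|Z|$, and one uses the sets of Behrend (1946).

Alon et al. (2013) relate such graphs to a candidate rounding procedure for directed Steiner trees, following a question of Vempala. Goel et al. (2012) characterize the size of matching covers by them. Our result is a two-way connection of the latter kind for an integrality gap.

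## 3. Formulations for DiaC ConFL

**Notation** We write $\delta^-(W)$ and $\delta^+(W)$ for the arcs entering and leaving $W$, and $X(\cdot)$ for a sum of arc variables. The value of an LP relaxation is $v_{LP}(\cdot)$, and its *gap* is $OPT/v_{LP}(\cdot)$. A tree has diameter at most $2H$ exactly if it has a *center*, that is, a node within $H$ edges of all its nodes.

**Observation 1.** *If a set of core edges joins a node $a$ to every open facility by a walk with at most $H$ edges, then it contains a feasible tree with center $a$.*

Indeed, one takes the paths to the open facilities in a breadth-first search tree from $a$.

### 3.1. Cut Models with an Artificial Root

Ljubić and Gollowitzer (2013) describe their diameter model in words. We write it out by adding the artificial root to their graph $LG_x$.

The layered graph has a root $r$, nodes $(i,p)$ for $i\in S$ and $0\le p<H$, nodes $(i,H)$ for $i\in F$, and the customers. Its arcs are:

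- $r\to(i,0)$ for $i\in S$, of cost 0;
- $(i,p-1)\to(j,p)$ for both orientations of each core edge $ij$, whenever both nodes exist, of cost $c_{ij}$;
- $(i,p)\to(i,H)$ for $i\in F$ and $p<H$, of cost 0;
- $(i,H)\to t$ for each assignment edge $it$, of cost $c_{it}$.

The relaxations minimize $\sum_e c_eX_e+\sum_i f_iz_i$ over variables in $[0,1]$, subject to some of the following constraints. Here $W$ is a node set with $r\notin W$.

$$X(\delta^+(r))=1 \tag{1}$$

$$X(\delta^-(t))=1\qquad\forall t\in R \tag{2}$$

$$X_{(i,H),t}\le z_i\qquad\forall\text{ assignment edges }it \tag{3}$$

$$X(\delta^-(W))\ge z_i\qquad\forall W,\ i\in F:\ (i,H)\in W,\ W\cap R=\emptyset \tag{4}$$

$$X(\delta^-(W))\ge 1\qquad\forall W:\ W\cap R\ne\emptyset \tag{5}$$

The facility-based model $CUT^F$ uses (1)–(4). The customer-based model $CUT^R$ uses (1)–(3) and (5). The second customer-based model, $CUT_{sa}$, uses (1), (2) and (5), and replaces $z_i$ in the objective by $X(\delta^-((i,H)))$. For the DMST, $CUT_{sa}$ is the directed cut model of Gouveia et al. (2011).

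Implementations often add the *flow-balance* inequalities

$$X(\delta^-(u))\le X(\delta^+(u))\qquad\forall u\notin R\cup\{r\}. \tag{6}$$

**Lemma 1.** *Let $X$ satisfy (1) and (5). There are a random core node $a$ and random $r$–$t$ paths $P_t$, $t\in R$, all passing through $(a,0)$, such that $\Pr(e\in P_t)\le X_e$ for all $e$ and $t$. If (3) holds, then also $\Pr((i,H)\in P_t)\le z_i$.*

*Proof.* By (5), the capacities $X$ support a unit $r$–$t$ flow. Decompose it into a probability distribution on paths. By (1), each arc $r\to(i,0)$ is used with probability exactly $X_{r,(i,0)}$, for every $t$. Draw $a$ with these probabilities, and draw each $P_t$ conditioned on its first arc. Finally, if $P_t$ visits $(i,H)$, it uses the arc $(i,H)\to t$. □

### 3.2. Convexifying Small Sets of Customers

Consider a solution together with a center. We require that all nodes at depth $H$ are open, since others can be deleted. The *incidence vector* of the solution selects the root arc of the center, the tree edges at their depths, the arcs $(i,p)\to(i,H)$ of open facilities at depth $p<H$, and the assignment arcs. It has $z_i=1$ exactly for the open facilities.

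For $Q\subseteq R$, let $\mathcal P_Q$ be the convex hull of these vectors for the instance in which only the customers in $Q$ are kept. Let $v_q$ be the minimum objective value of a vector $(X,z)$ whose restriction lies in $\mathcal P_Q$ whenever $1\le|Q|\le q$. Thus $v_q$ incorporates every inequality valid for one of these subinstances.

**Lemma 2.** *For every feasible instance and every $q\geq1$,*

$$v_{LP}(CUT^R)\le v_{LP}(CUT_{sa})\le v_1\le v_q\le OPT.$$

*Moreover, $OPT\le|R|\,v_{LP}(CUT^R)$ and $OPT\le\lceil|R|/q\rceil\,v_q$.*

## 4. Worst-Case Comparison

We first record how $\mathrm{rs}$ scales.

**Lemma 3.** *Let $\lambda_1,\lambda_2,\lambda_3$ be positive integers. In a bipartite graph with sides of size at most $\lambda_1n$ and $\lambda_2n$, any family of at most $\lambda_3n$ edge-disjoint induced matchings has total size at most $\lambda_1\lambda_2\lambda_3\,\mathrm{rs}(n)$.*

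*Proof.* Split both sides and the family into groups of size at most $n$. Each triple of groups contributes at most $\mathrm{rs}(n)$ edges. □

### 4.1. Instances from Cover Systems

**Definition 2.** A *cover system* consists of a bipartite graph $\Gamma$ with sides $B$ and $T$, costs $f_v$ for $v\in B$, and sets $B_a$, $a\in A$, whose union is $B$. Every $t\in T$ must have a neighbor in every $B_a$. The *value* $\kappa$ of the system is the least cost of a set that lies within a single $B_a$ and contains a neighbor of every $t\in T$.

A *$q$-plan* specifies a neighbor $\varphi(a,t)\in B_a$ of $t$ for all $a$ and $t$. It also specifies numbers $z_v$ such that, for uniformly random $a\in A$,

$$\Pr\big(v\in\varphi(a,Q)\big)\le z_v\le\Pr(v\in B_a)\qquad\forall v\in B,\ Q\subseteq T,\ |Q|\le q. \tag{7}$$

Here $\varphi(a,Q)=\{\varphi(a,t):t\in Q\}$. The *cost* of the plan is $\sum_vf_vz_v$.

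For $H\ge2$, a cover system defines the following instance, in which all edges are free.

1. Each $a\in A$ is a core node and starts a path $a=a_0,a_1,\dots,a_{H-2}$, its *stalk*. The last node of the stalk is joined to all of $B_a$.
2. The nodes $v\in B$ are facilities of cost $f_v$. The nodes of $T$ are customers, and the edges of $\Gamma$ are assignment edges.
3. There are two *anchor paths* $p_1,\dots,p_H$ and $p'_1,\dots,p'_H$. Both $p_1$ and $p'_1$ are joined to all of $A$. The nodes $p_H$ and $p'_H$ are facilities of cost $f_0$, each with a private customer.

The anchors force the center into $A$, and a center $a$ can use only the facilities of $B$ that lie in $B_a$.

**Lemma 4.** *This instance has $OPT=\kappa+2f_0$, and each of its solutions has a unique center. If the cover system has a $q$-plan of cost $\zeta$, then $v_q\le\zeta+2f_0$.*

### 4.2. Lower Bounds

Two possible centers suffice to defeat the facility-based cuts.

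**Lemma 5.** *For fixed even $D\ge4$, the largest gap of $CUT^F$ on unit instances with at most $n$ nodes is $\Theta(n)$.*

*Proof.* A feasible unit instance has $OPT\le2n$, and (2)–(3) give an LP value of at least 1.

For the lower bound, let $A=\{1,2\}$, and let $T$ be the disjoint union of $T_1$ and $T_2$, each of size $k$. The set $B_a$ consists of two nodes $u_a,u'_a$ with neighborhood $T_a$ and, for each $t\in T\setminus T_a$, one node adjacent only to $t$. With unit opening costs, Lemma 4 gives $OPT=k+3$. The instance has $4k+O(1)$ nodes.

For each $a$, take the tree centered at $a$ that reaches and opens $u_a,u'_a,p_H,p'_H$. Average the two resulting vectors, and assign each customer of $T_a$ half to $u_a$ and half to $u'_a$. This point satisfies (1)–(4) and costs 4. □

The customer-based cuts exclude this point, because by Lemma 1 each customer must be served from every fractional center. Induced matchings let us meet that requirement cheaply.

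**Theorem 1.** *For fixed even $D\ge4$ and all large $n$, there is a unit instance with free edges and at most $n$ nodes such that*

$$OPT=\Omega(n\rho(n))\qquad\text{and}\qquad v_q\le q+3\quad\text{for all }q\ge1.$$

*In particular, $CUT^R$ and $CUT_{sa}$ have LP value at most 4.*

*Proof.* Put $m=\lfloor n/(2H+8)\rfloor$ and $g=\lfloor\mathrm{rs}(m)/(2m)\rfloor$. By (RS) and Lemma 3, we have $g\ge1$ and $g=\Omega(n\rho(n))$.

Take matchings attaining $\mathrm{rs}(m)$ and cut each into pieces with exactly $g$ edges. Fewer than $gm\le\mathrm{rs}(m)/2$ edges are left over, so there are at least $m$ pieces. Keep $m$ of them, $M_a$ for $a\in A$, and delete all other edges. Call the sides $B'$ and $T$, and delete the isolated nodes of $B'$. Let $B'_a$ and $T_a$ be the ends of $M_a$ on the two sides.

For each $a$, add a node $w_a$ with neighborhood $T\setminus T_a$, and put $B_a=B'_a\cup\{w_a\}$. This defines a cover system. We set all opening costs, including $f_0$, to 1. The resulting instance has at most $(H+2)m+2H+2\le n$ nodes.

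Since $M_a$ is induced, the only neighbor of $t\in T_a$ in $B_a$ is its partner in $M_a$. Hence $\kappa\ge g$.

Let $\varphi(a,t)$ be that partner if $t\in T_a$, and $w_a$ otherwise. Put

$$z_{w_a}=\frac1m,\qquad z_v=\frac{\min\{q,\deg v\}}m\quad(v\in B').$$

Every edge at $v\in B'$ lies in exactly one matching, and different edges at $v$ lie in different matchings. Therefore $\Pr(v\in B_a)=\deg v/m$, and $\Pr(v\in\varphi(a,Q))$ is the number of neighbors of $v$ in $Q$, divided by $m$. So (7) holds for $v$. It also holds for $w_a$, which belongs to $B_a$ only.

We have found a $q$-plan of cost at most $q+1$, and Lemma 4 completes the proof. □

Together with Lemma 2, this places the worst-case value of $OPT/v_q$ between $n^{1-o(1)}/q$ and $\lceil n/q\rceil$.

### 4.3. An Upper Bound

We now show that induced matchings are the only source of such gaps. The link is a fractional form of the definition of $\mathrm{rs}$.

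**Lemma 6.** *Let $\Gamma$ be bipartite with sides $U$ and $T$, where $|U|\le\lambda n$ for an integer $\lambda$, and $|T|\le n$. Let $M$ be a random induced matching of $\Gamma$. Suppose that $\Pr(ut\in M)\le\omega_u$ for all edges $ut$, where $\omega\ge0$ and $\sum_{u\in U}\omega_u\le1$. Then*

$$\mathbb E|M|\le2(\lambda+2)\,n\rho(n).$$

**Theorem 2.** *Consider an instance with $n$ nodes and $D=2H\geq2$ for which the relaxation of $CUT^R$ is feasible. Let $c_{\max}$ be its largest edge or opening cost. Then*

$$OPT\le32(H+2)(H+4)\;n\rho(n)\log_2\frac4{\rho(n)}\cdot\max\{v_{LP}(CUT^R),\,c_{\max}\}.$$

The proof draws a center from the LP solution and connects customers greedily, in groups of decreasing size. This is the low-density greedy principle used by Charikar et al. (1999). The customers left after each phase yield a random induced matching, so Lemma 6 limits their number.

A unit instance has $v_{LP}(CUT^R)\ge1=c_{\max}$. Theorems 1 and 2, Lemma 2 and (RS) therefore give our main result.

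**Corollary 1.** *Fix an even $D\ge4$. Let $\gamma(n)$ be the largest gap of $CUT^R$, or of $CUT_{sa}$, on unit instances with at most $n$ nodes. Then*

$$\Omega\big(n\rho(n)\big)\le\gamma(n)\le O\Big(n\rho(n)\log\frac1{\rho(n)}\Big).$$

*The two estimates differ by a factor $O(\sqrt{\log n})$, and $ne^{-O(\sqrt{\log n})}\le\gamma(n)=o(n)$.*

Instances with fewer than $n$ nodes are covered by adding isolated core nodes. Since $\mathrm{rs}(3m)\ge m|Z|$ for progression-free $Z$, Theorem 1 also shows that the statement $\gamma(n)=o(n)$ implies Roth's theorem on three-term progressions.

## 5. Spanning Trees and Arbitrary Costs

The point behind Theorem 1 does not satisfy (6). The next construction does, and it needs neither Steiner nodes nor opening costs.

**Theorem 3.** *For fixed even $D\ge6$ and all large $n$, there is a DMST instance with at most $n$ nodes and edge costs in $\{0,1\}$ such that $OPT=\Omega(n\rho(n))$ and $v_{LP}(CUT_{sa})\le2$. This remains true when (6) is added.*

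With integer costs, the LP bound may be rounded up. If $OPT>0$, the rounded bound is at least 1 by Lemma 2. Hence, over DMST instances with 0/1 costs and $OPT>0$, the largest value of $OPT/\lceil v_{LP}(CUT_{sa})\rceil$ satisfies both estimates of Corollary 1 for $D\ge6$.

The restrictions on $D$ in Theorems 1 and 3 are necessary.

**Lemma 7.** *The gap of $CUT_{sa}$ is at most $1+\ln|R|$ for DiaC ConFL with $D=2$, and for the DMST with $D=4$.*

The term $c_{\max}$ in Theorem 2 is necessary as well.

**Lemma 8.** *For fixed even $D\ge4$ and arbitrary costs, the largest gaps of $CUT^R$ and $CUT_{sa}$ on at most $n$ nodes are $\Theta(n)$.*

*Proof.* Lemma 2 gives the upper bound. For the lower bound, let $|A|=k$, $T=\{t_a:a\in A\}$ and $B_a=\{v,w_a\}$. The node $v$ has cost 1 and neighborhood $T$. The node $w_a$ has cost 0 and neighborhood $T\setminus\{t_a\}$. Then $\kappa=1$.

Put $\varphi(a,t_a)=v$, put $\varphi(a,t)=w_a$ otherwise, and set all $z$-values to $1/k$. This is a 1-plan of cost $1/k$. Lemma 4 with $f_0=0$ gives a gap of at least $k$ on $O(k)$ nodes. □

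This example is removed by the thresholding device of Lenstra et al. (1990). For each cost $\theta$ occurring in the instance, forbid all edges and openings that cost more than $\theta$. Let $v(\theta)$ be the resulting LP value of $CUT^R$, with $v(\theta)=\infty$ if the LP is infeasible. Put $\beta=\min_\theta\max\{\theta,v(\theta)\}$.

**Corollary 2.** *We have $\beta\le OPT$. For fixed even $D\ge4$ and arbitrary costs, the largest value of $OPT/\beta$ on at most $n$ nodes satisfies both estimates of Corollary 1.*

*Proof.* Choosing $\theta$ as the largest cost in an optimal solution shows $\beta\le OPT$. For the upper estimate, apply Theorem 2 to the restricted instance attaining $\beta$. For the lower estimate, the instance of Theorem 1 has $\beta\le4$. □

## 6. Conclusions

On unit instances with fixed even $D\ge4$, customer-based cuts improve the worst-case gap of facility-based cuts by an unbounded factor. Up to its own logarithm, this factor is $1/\rho(n)$, so it is at most $e^{O(\sqrt{\log n})}$. Cuts derived from boundedly many customers leave the gap at $n^{1-o(1)}$. The weakness is not caused by trees having several possible centers, since the center is unique in our examples.

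These are worst-case statements and do not predict the behavior on benchmark instances. We have not treated odd $D$, which requires a different model. We also leave open whether the factor $\log(1/\rho(n))$ can be removed.

## Appendix

*Proof of Lemma 2.* Let $X$ be feasible for the relaxation of $CUT_{sa}$, and put $z_i=\min\{1,X(\delta^-((i,H)))\}$. Equation (2) and the cut (5) for $W=\{(i,H),t\}$ imply (3). This proves the first inequality.

A vector admissible for $v_1$ satisfies (1), (2) and $z_i=X(\delta^-((i,H)))$, because incidence vectors do. For the same reason it satisfies (5) when $W$ contains exactly one customer. Customers have no outgoing arcs, so adding further customers to $W$ only enlarges the cut. This proves the second inequality. The next two follow from the definition of $v_q$.

Now apply Lemma 1 to an optimal LP solution of $CUT^R$. Each path $P_t$, including the opening of its facility, has expected cost at most $v_{LP}(CUT^R)$. By Observation 1, the union of the paths yields a solution. Hence $OPT\le|R|\,v_{LP}(CUT^R)$.

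Finally, take a vector attaining $v_q$ and split $R$ into $\lceil|R|/q\rceil$ groups of size at most $q$. Each group has a random solution of expected cost at most $v_q$, whose center is $i$ with probability $X_{r,(i,0)}$. Draw one common center, draw these solutions conditioned on it, and merge them by Observation 1. □

For Lemma 4 and Theorem 3 we need the following consequence of (7).

**Lemma 9.** *Given a $q$-plan and $Q\subseteq T$ with $|Q|\le q$, there is a random pair $(a,O)$ such that $a$ is uniform in $A$, $\varphi(a,Q)\subseteq O\subseteq B_a$, and $\Pr(v\in O)=z_v$ for all $v\in B$.*

*Proof.* Start with $O=\varphi(a,Q)$, and add each $v\in B_a\setminus\varphi(a,Q)$ with probability $\alpha_v$. As $\alpha_v$ runs through $[0,1]$, the probability $\Pr(v\in O)$ takes every value between the two outer terms of (7). □

*Proof of Lemma 4.* Give $a_j$, $p_j$ and $p'_j$ the label $j$, and give the nodes of $B$ the label $H-1$. Every core edge changes the label by exactly one.

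A feasible tree contains $p_H$ and $p'_H$. The tree path between them begins with $p_H,\dots,p_1,a$ for some $a\in A$. It then needs at least $H$ more edges to pass from label 0 to label $H$. So it has exactly $2H$ edges, and its midpoint $a$ is the unique center.

A path from $a$ to $v\in B$ with at most $H$ edges has exactly $H-1$ edges, by parity. It thus increases the label at every step and follows the stalk of $a$, so $v\in B_a$. This gives $OPT\ge\kappa+2f_0$.

Let $K_a$ be the tree consisting of the anchor paths attached to $a$, the stalk of $a$, and all edges from its end to $B_a$. It has depth $H$ and contains $B_a$. Hence $OPT=\kappa+2f_0$.

Given a $q$-plan, define a vector $(X,z)$ as follows.

- Root arcs and arcs of core edges receive their average value over the trees $K_a$, $a\in A$.
- The opening variable of $v\in B$ and the arc $(v,H-1)\to(v,H)$ receive $z_v$.
- The arc $(v,H)\to t$ receives $\Pr(\varphi(a,t)=v)$.
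- The anchor facilities are fully open and serve their private customers. All other variables are zero.

This vector costs $\zeta+2f_0$. Let $Q\subseteq R$ with $|Q|\le q$, and draw $(a,O)$ by Lemma 9 for $Q\cap T$. Use the tree $K_a$, open $O\cup\{p_H,p'_H\}$, and assign each $t\in Q\cap T$ to $\varphi(a,t)$. Private customers in $Q$ go to their anchors. This is a random solution for $Q$ whose expected incidence vector is the restriction of $(X,z)$. Hence that restriction lies in $\mathcal P_Q$. □

*Proof of Lemma 6.* Replace each $u\in U$ by $\lceil2n\omega_u\rceil$ twins with the same neighbors. The new side has at most $(\lambda+2)n$ nodes.

Draw $n$ independent copies of $M$. In each copy, independently replace every matched node $u$ by a uniformly random twin. This gives $n$ independent induced matchings of the new graph. An edge $e$ lies in any one of them with the same probability $\pi_e\le1/(2n)$, and $\sum_e\pi_e=\mathbb E|M|$.

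Remove from the matchings every edge that occurs more than once. They remain induced and become edge-disjoint. Their expected total size is

$$\sum_e n\pi_e(1-\pi_e)^{n-1}\ge\frac n2\,\mathbb E|M|.$$

By Lemma 3, the total size never exceeds $(\lambda+2)\,\mathrm{rs}(n)$. Comparing the two bounds proves the claim. □

*Proof of Theorem 2.* The instance is feasible by Lemma 1 and Observation 1, so the claim is clear if $c_{\max}=0$. Otherwise scale the costs so that $\max\{v_{LP}(CUT^R),c_{\max}\}=1$. Let $(X,z)$ be an optimal LP solution, and write $L=H+2$ and $\rho=\rho(n)$.

**The network.** For each $i\in F$, add a node $i^+$ and an arc $(i,H)\to i^+$ with cost $f_i$ and $X$-value $z_i$. Let the assignment arcs of $i$ start at $i^+$. Now every arc costs at most 1, and $\sum_ec_eX_e\le1$.

Let $U$ be the set of all nodes of this network except $r$. Then $|U|\le Ln$, and every path starting in $U$ has at most $L$ arcs. Lemma 1 provides a random node $a$ and paths $P_t$ through $(a,0)$ with $\Pr(e\in P_t)\le X_e$ for all arcs, including the new ones.

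For a positive integer $s$, call an arc *$s$-light* if it costs at most $1/s$, and *$s$-heavy* otherwise. Let $\Gamma_s$ be the bipartite graph between $U$ and a separate copy of $R$, in which $u$ is adjacent to $t$ if some $u$–$t$ path has only $s$-light arcs. Paths without arcs are allowed.

**The solution.** Put $J=\lceil\log_2(1/\rho)\rceil$. Given $a$, run phases $s=2^J,2^{J-1},\dots,1$, breaking ties by a fixed rule. Initially no customer is connected.

In phase $s$, repeat the following step as long as possible. Choose a node $u$, reachable from $(a,0)$, that has $b\ge s$ unconnected neighbors in $\Gamma_s$. Connect all $b$ of them by buying a path from $(a,0)$ to $u$ and $s$-light paths from $u$. The step costs at most $L+bL/s$, which is at most $2L/s$ per customer.

Let $R_s$ be the set of customers still unconnected after phase $s$. By the stopping rule,

$$\text{every node reachable from }(a,0)\text{ has fewer than }s\text{ neighbors in }R_s\text{ in the graph }\Gamma_s. \tag{8}$$

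Every customer is reachable from $(a,0)$ and adjacent to its own copy, so $R_1=\emptyset$. By Observation 1, the bought arcs yield a solution of no greater cost.

**The remaining customers.** We claim that, for every phase $s$,

$$\mathbb E|R_s|\le8(L+2)\,s\,n\rho. \tag{9}$$

For $t\in R$, let $u_t$ be the head of the last $s$-heavy arc of $P_t$. If there is no such arc, let $u_t=(a,0)$. In both cases $u_t$ is reachable from $(a,0)$ and adjacent to $t$ in $\Gamma_s$.

Put $\mu_u=X_{r,u}$ if $u$ lies on level 0. For every other $u\in U$, let $\mu_u$ be the total $X$-value of the $s$-heavy arcs entering $u$. Then

$$\Pr(u_t=u)\le\mu_u\quad\text{for all }t\text{ and }u,\qquad\sum_{u\in U}\mu_u\le1+s\sum_ec_eX_e\le2s.$$

Given $a$ and the paths, mark each customer of $R_s$ independently with probability $1/(2s)$. Call a marked customer $t$ *good* if $u_t$ has no other marked neighbor in $\Gamma_s$. By (8) and the union bound, a marked customer is good with probability at least $1/2$.

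Let $M=\{u_tt:t\text{ good}\}$. For distinct good customers $t$ and $t'$, the node $u_t$ is not adjacent to $t'$, and in particular $u_t\ne u_{t'}$. So $M$ is an induced matching of $\Gamma_s$, a graph that does not depend on $a$. Furthermore,

$$\mathbb E|M|\ge\frac{\mathbb E|R_s|}{4s},\qquad\Pr(ut\in M)\le\frac{\mu_u}{2s}.$$

Lemma 6 with $\lambda=L$ and $\omega_u=\mu_u/(2s)$ gives $\mathbb E|M|\le2(L+2)n\rho$. This proves (9).

**The total cost.** The first phase costs at most $2Ln/2^J\le2Ln\rho$. Each later phase $s$ connects only customers of $R_{2s}$. By (9), its expected cost is at most

$$\frac{2L}{s}\,\mathbb E|R_{2s}|\le32L(L+2)\,n\rho.$$

There are $J+1\le\log_2(4/\rho)$ phases, and the theorem follows. □

*Proof of Theorem 3.* Take the cover system from the proof of Theorem 1. It has value $\kappa=\Omega(n\rho(n))$ and a 1-plan of cost at most 2.

The graph to be spanned contains $B$, $T$ and the two anchor paths, which are joined to $A$ as before. Each stalk now ends at $a_{H-3}$, which is joined to all of $B_a$. For every $v\in B$, add a node $v^\circ$ joined to $v$, to $p'_{H-1}$, and to the neighbors of $v$ in $\Gamma$. The edges of $\Gamma$ themselves are not included. The edges $vv^\circ$ cost 1, and all others cost 0. Counting the private customers, the instance has at most $2((H+3)m+2H)\le n$ nodes.

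**Integer solutions.** Give $a_j$, $p_j$ and $p'_j$ the label $j$. Give the nodes $v\in B$, $v^\circ$ and $t\in T$ the labels $H-2$, $H-1$ and $H$, respectively. Every edge changes the label by at most one. As in the proof of Lemma 4, the path between $p_H$ and $p'_H$ shows that a feasible tree has a unique center $a\in A$.

The tree path from $a$ to $t\in T$ must increase the label at every step. Tracing it backwards from $t$ shows that it is $a_0,\dots,a_{H-3},v,v^\circ,t$, where $v\in B_a$ is a neighbor of $t$ in $\Gamma$. Hence $OPT\ge\kappa$.

For $a\in A$ and $O\subseteq B_a$, define a tree $K(a,O)$ with center $a$ on all nodes outside $T$:

- Attach the anchor paths and the stalk of $a$ to $a$. Attach $B_a$ to the end of this stalk, at depth $H-2$.
- Attach every other $a'\in A$, with its stalk, to $p_1$. These stalks end at depth $H-1$.
- Attach each $v\notin B_a$ to the end of an adjacent stalk, at depth $H$. This choice is fixed and independent of $O$.
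- Attach $v^\circ$ to $v$ if $v\in O$, at depth $H-1$. Otherwise attach it to $p'_{H-1}$, at depth $H$.

For $O=B_a$, all of $T$ can be added at depth $H$. So the instance is feasible.

**The fractional point.** Let $Y(a,O)$ be the arc incidence vector of $K(a,O)$, with all its nodes open and serving their private customers. Draw $(a,O)$ by Lemma 9 for $Q=\{t\}$. The only entries of $Y$ that depend on $O$ belong to the arcs

$$(v,H-2)\to(v^\circ,H-1),\qquad(v^\circ,H-1)\to(v^\circ,H),\qquad(p'_{H-1},H-1)\to(v^\circ,H).$$

Their expectations are $z_v$, $z_v$ and $1-z_v$. Thus $\mathbb EY$ is the same for all $t\in T$.

Obtain $X$ from $\mathbb EY$ as follows. For every $t\in T$, give the arc $(v^\circ,H-1)\to(t,H)$ the value $\Pr(\varphi(a,t)=v)$, and give the arc from $(t,H)$ to its private customer the value 1. Then $X$ satisfies (1) and (2), and it costs $\sum_vz_v\le2$.

To check (5), fix $t\in T$ and use its pair $(a,O)$. Since $\varphi(a,t)\in O$, we can attach $t$ to $\varphi(a,t)^\circ$ at depth $H$. The resulting incidence vector contains paths from $r$ to the private customers of $t$ and of all nodes outside $T$. Its expectation is at most $X$ in every entry. As $t$ is arbitrary, all cuts (5) hold.

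Finally, whenever $Y$ enters a node $(i,p)$ with $p<H$, it also uses the arc $(i,p)\to(i,H)$. The added arcs enter no such node. Every node $(i,H)$ has incoming and outgoing $X$-value 1. Hence (6) holds. □

*Proof of Lemma 7.* We use the following known bound. An uncapacitated facility location instance with $k$ customers has a solution of cost at most $1+\ln k$ times the value of its standard LP relaxation (Chvátal 1979, Hochbaum 1982).

Apply Lemma 1 to an optimal LP solution $X$ of $CUT_{sa}$, with the opening costs included in the arc costs. In both cases of the lemma, the arcs of $P_t$ after the second lead to no customer other than $t$.

Given $a$, regard each arc $e$ leaving $(a,0)$ as a facility whose opening cost is the cost of $e$. The cost of assigning $t$ to it is that of a cheapest path from the head of $e$ to $t$. Assign $t$ to $e$ to the extent $\Pr(e\in P_t\mid a)$, and open $e$ to the extent $\max_t\Pr(e\in P_t\mid a)$.

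Averaged over $a$, each arc $e$ is opened to an extent of at most $X_e$. Each later arc $e'$ is charged for at most one customer, with probability at most $X_{e'}$. So for some $a$ this fractional solution costs at most $v_{LP}(CUT_{sa})$. Round it by the bound above and apply Observation 1. □
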